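# How Small Can the First Stage of a Learn-As-you-GO (LAGO) Trial Be? A Square-Root Threshold for Inference on the Optimal Package

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Learn-As-you-GO (LAGO) trial ends with a confidence set for the cheapest intervention package that attains an outcome goal. Existing theory gives every stage a fixed share of the sample, but first stages are often pilots. We show that, with $n_1$ of $n$ participants in stage 1, the set is asymptotically valid whenever $n_1/\sqrt n\to\infty$. In two-stage trials, linear costs need no such condition. For curved costs with two or more components strictly between their limits, it is necessary for asymptotic normality of the statistic behind the set. We derive the non-normal limit. Nominal 95% coverage can fall to 85% with three components and 43% with six, although the recommended package converges and all intervals for component effects remain valid. For the normal linear model, we characterize locally averaged validity under every adaptation rule by an observable curvature index. We also construct a confidence set for an interior optimum that is exact for any stage sizes and has volume of the smallest possible order in two-stage trials.

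## 1. Introduction

In a LAGO trial, the composition of a multi-component intervention is revised between stages. Nevo, Lok and Spiegelman (2021) developed the design for binary outcomes. Bing, Spiegelman, Nevo and Lok (2023), henceforth BSNL, extended it to continuous outcomes and considered cubic as well as linear costs. Both articles construct a confidence set for the optimal package: it consists of the packages whose confidence interval for the mean outcome contains the goal.

These articles, and the later extension to power goals (Bing, Spiegelman and Lok, 2025), assume that each stage holds a nonvanishing fraction of the sample. Yet in the BetterBirth data analyzed by BSNL, stage 1 contributed 113 of 7342 observations. We ask how small stage 1 can be before the confidence set stops working.

One might expect that $n_1\to\infty$ is enough, since the recommended package then converges, which is the central assumption of LAGO theory. The answer instead depends on the cost function. With a curved cost, the trial shifts the package toward components whose effects were overestimated in stage 1. The final fit then uses the same errors to extrapolate back to the true optimum, and underestimates its mean by an amount of order $1/n_1$. This is negligible only if $n_1\gg\sqrt n$.

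Several earlier results are related. Pázman and Pronzato (2006) showed that least squares can behave irregularly when a design converges to a singular one, as the designs here do. Flournoy, May and Tommasi (2018) obtained normal mixtures when the first stage stays small. Zhang, Janson and Murphy (2020) found non-normal limits in batched experiments with tied arms. The failure studied here involves no ties. It occurs on an open set of parameters and survives studentization. Positive results based on stability of the design (Lai and Wei, 1982; Fan, Tan and Wei, 2025) do not cover it. A special case of our limit is, up to scale, the singular Wald statistic of Drton and Xiao (2016).

Section 2 gives the setting. Section 3 establishes the threshold under a general link function. Section 4 treats arbitrary adaptation rules. Section 5 constructs an exact confidence set. Section 6 gives an example, and Section 7 discusses the results. Proofs are in the Appendix.

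## 2. Setting, notation, and assumptions

A package $x$ has $P\ge2$ components and lies in $\mathcal X=\prod_p[L_p,U_p]$, with $0\le L_p<U_p$. The control condition is $x=0$. Packages are not center-specific and are delivered as recommended. Write $\psi(x)=(1,x^T)^T$ and $\beta=(\beta_0,\beta_1^T)^T$, with true value $\beta^*$. Norms are Euclidean or spectral.

**Assumption 1.** The outcome under package $a$ is $Y=h(\psi(a)^T\beta)+\epsilon$. The inverse link $h=g^{-1}$ is twice continuously differentiable on $\mathbb R$, with $h'>0$. The errors are i.i.d. with mean 0 and variance $\sigma^2\in(0,\infty)$, and are unaffected by the packages.

Let $\theta$ be the outcome goal, $\tau=g(\theta)$, and $C$ a twice continuously differentiable cost function. Let $f(\beta)$ solve
$$
\min_{x\in\mathcal X}C(x)\quad\text{subject to}\quad\psi(x)^T\beta\ge\tau. \tag{1}
$$
Where (1) has no unique solution, $f$ may be any measurable choice in $\mathcal X$. Put $x^{opt}=f(\beta^*)$ and $\psi^*=\psi(x^{opt})$. Call component $p$ *free* if $L_p<x_p^{opt}<U_p$. Let $F$ be the set of free components and $r=|F|$.

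**Assumption 2.** We have $\beta_0^*<\tau$. At $\beta^*$, problem (1) has a unique solution, $\psi^{*T}\beta^*=\tau$, and $\beta^*_{1p}\ne0$ for some $p\in F$. For some $\lambda>0$, the quantity $\partial_pC(x^{opt})-\lambda\beta^*_{1p}$ is zero for free components, positive at lower limits, and negative at upper limits. The matrix $H=\operatorname{diag}(0,\nabla^2C(x^{opt}))$ is positive definite on
$$
\mathcal T=\{(0,v^T)^T:\ v_p=0\text{ for }p\notin F,\ \beta_1^{*T}v=0\}.
$$

This is the usual nondegeneracy condition for a constrained optimum. For a linear cost it forces $r=1$, the generic case. Cubic costs allow $r\ge2$.

Let the $r-1$ columns of $Z$ be an orthonormal basis of $\mathcal T$, and define
$$
M=\lambda Z(Z^THZ)^{-1}Z^T,
$$
with $M=0$ if $r=1$. Let $t\in\mathbb R^{P+1}$ be the vector supported on the free components with $\beta^{*T}t=1$ and $Z^THt=0$. By Lemma 1 of the Appendix, the derivative of $\psi(f(\beta))$ at $\beta^*$ is $M-t\psi^{*T}$. The first term describes substitution between components, and the second restores the goal.

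**Assumption 3.** Stage 1 assigns $n_1$ participants to fixed packages $a_1,\dots,a_J$, in proportions tending to $\pi_j>0$. The $\psi(a_j)$ span $\mathbb R^{P+1}$. In stage $k=2,\dots,K$, there are $n_k$ controls, and $n_k$ participants receive $X_k=f(\hat\beta^{(k-1)})$. The number of stages is fixed. The stage sizes are prespecified and all tend to infinity.

Write $N=n_2+\dots+n_K$ and $n=n_1+2N$. No condition is placed on the ratios of the stage sizes.

The estimator $\hat\beta^{(k)}$ minimizes the residual sum of squares of stages $1,\dots,k$ over a compact set with $\beta^*$ in its interior. For the identity link we use ordinary least squares. Let $\hat\beta=\hat\beta^{(K)}$. With probability tending to one, it solves the estimating equations of BSNL. Let $\hat\Sigma$ be their sandwich estimator of its variance, and $\mathrm{se}(x)=\{\psi(x)^T\hat\Sigma\psi(x)\}^{1/2}$.

With $z$ the $1-\alpha/2$ standard normal quantile, the LAGO confidence set is
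$$
CS=\{x:\ |\psi(x)^T\hat\beta-\tau|\le z\,\mathrm{se}(x)\}.
$$
It contains $x^{opt}$ exactly when $|T|\le z$, where
$$
T=\frac{\psi(x^{opt})^T\hat\beta-\tau}{\mathrm{se}(x^{opt})}.
$$
When $T<-z$, the trial declares that the true optimal package falls short of the goal.

## 3. Asymptotic properties of the confidence set

**Theorem 1 (Validity above the threshold).** *Under Assumptions 1–3, if $n_1/\sqrt n\to\infty$, then $T\xrightarrow{D}N(0,1)$, and the coverage of $CS$ tends to $1-\alpha$.*

As in BSNL, the proof compares the trial with the fixed design that delivers $x^{opt}$ in all later stages. The error in that comparison is $O_P(\sqrt n/n_1)$.

To describe smaller first stages, let
$$
\mathcal I=\sigma^{-2}\sum_j\pi_jh'(\psi(a_j)^T\beta^*)^2\psi(a_j)\psi(a_j)^T .
$$
Choose a $(P+1)\times(P-1)$ matrix $B$ whose columns are orthogonal to $\psi(0)$ and $\psi^*$, with $B^T\mathcal IB=I$. These columns span the directions that the limiting stage 2 design does not identify. Let $\Delta_1\sim N(0,\mathcal I^{-1})$ and $\xi\sim N(0,1)$ be independent, and set
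$$
\eta=B^T\mathcal I\Delta_1,\qquad w=B^T(M-t\psi^{*T})\Delta_1 .
$$
Appendix C shows that $\eta$ is standard normal and that
$$
w=A\eta+\gamma,\qquad A=B^TMB, \tag{2}
$$
where $A$ is positive semidefinite of rank $r-1$, and $\gamma$ is a centered normal vector independent of $\eta$.

**Theorem 2 (Limit distribution).** *Let Assumptions 1–3 hold with $K=2$, and suppose*
$$
\delta_n=\frac{\sigma n_1}{h'(\tau)\sqrt{n_2}}\longrightarrow\delta\in[0,\infty).
$$

*(a) If $r=1$, then $T\xrightarrow{D}N(0,1)$. If $r\ge2$, then*
$$
-T\xrightarrow{D}S=\frac{\delta\xi+w^T\eta}{(\delta^2+\|w\|^2)^{1/2}}. \tag{3}
$$

*(b) For every $r$, $(\hat\beta-\beta^*)^T\hat\Sigma^{-1}(\hat\beta-\beta^*)\xrightarrow{D}\chi^2_{P+1}$. The Wald statistic of every fixed contrast outside $\operatorname{span}\{\psi(0),\psi^*\}$ is asymptotically standard normal.*

By part (b), the confidence bands of BSNL remain valid. For $r\ge2$, so does the interval for each component effect, and the interval for each fixed package off the line through $0$ and $x^{opt}$. Coverage of $CS$, however, depends only on the interval at $x^{opt}$.

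**Theorem 3 (Undercoverage).** *In the setting of Theorem 2, let $r\ge2$.*

*(a) For every $\alpha\in(0,1)$, $\lim\Pr(T<-z)>\alpha/2$.*

*(b) The limiting coverage of $CS$ is strictly below $1-\alpha$ in each of these cases:*

- *(i) $P=2$ and $\delta>0$, for every $\alpha$;*
- *(ii) $r\ge3$, for all sufficiently small $\alpha$;*
- *(iii) $r\ge3$ and $\gamma=0$, for every $\alpha$.*

*(c) Replacing $z^2$ by $\chi^2_{r,1-\alpha}$ gives limiting coverage at least $1-\alpha$. No constant below $\chi^2_{r-1,1-\alpha}$ does so for all costs and designs.*

Passing to subsequences gives a complete answer for two-stage trials. **If $r=1$, then $T$ is asymptotically standard normal whatever the relative stage sizes. If $r\ge2$, this holds if and only if $n_1/\sqrt n\to\infty$.**

Part (a) rests on convexity. Given $\gamma$, the variable $S$ is the component of a standard normal vector along the gradient of a convex quadratic evaluated at that vector. The event $S>z$ then strictly contains a half-space of probability $\alpha/2$.

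## 4. Any number of stages and any adaptation rule

In this section the link is the identity and the errors are normal with known variance. Stage 1 is as before. Later packages, stage sizes and the stopping time may depend arbitrarily on earlier data and on independent randomization, provided that the trial ends. With $a_i$ the package of participant $i$, put
$$
V=\sigma^{-2}\sum_i\psi(a_i)\psi(a_i)^T,\qquad\hat\Sigma=V^{-1}.
$$

An arbitrary rule can be tuned to misbehave at one parameter value. Following Woodroofe (1989), we therefore average over parameter values. Fix $\beta^*$ satisfying Assumption 2, and radii $\varepsilon_n\to0$ with $\varepsilon_n\sqrt{n_1}\to\infty$. Under $\overline\Pr$, the parameter $\beta$ is uniform on the ball of radius $\varepsilon_n$ about $\beta^*$, the trial is run under $\beta$, and $x^{opt}=f(\beta)$. All limits in this section refer to $\overline\Pr$. A failure under $\overline\Pr$ is also a failure along some deterministic parameter sequence tending to $\beta^*$.

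Let $\hat x=f(\hat\beta)$, and let $\hat M$ be $M$ evaluated at $\hat\beta$. Define the *curvature index*
$$
\Lambda=\frac{\operatorname{tr}(\hat MV^{-1})}{\mathrm{se}(\hat x)}.
$$
To leading order, $\lambda\operatorname{tr}(\hat MV^{-1})/2$ is the expected cost of choosing the wrong mix of components, and $\lambda\,\mathrm{se}(\hat x)$ is the standard error of the estimated minimal cost. The index compares the two, and can be computed from the trial data.

**Theorem 4 (Characterization).** *Fix $\alpha\in(0,1)$. For every sequence of designs as above,*
$$
\liminf\overline\Pr(T<-z)\ge\alpha/2,\qquad\liminf\overline\Pr(T^2\le\chi^2_{r,1-\alpha})\ge1-\alpha .
$$
*Moreover, the following are equivalent:*

1. $\Lambda\xrightarrow{P}0$;
2. $T\xrightarrow{D}N(0,1)$;
3. $\overline\Pr(T<-z)\to\alpha/2$.

For linear costs $\Lambda=0$, so $CS$ is valid on average under every adaptation rule. For curved costs, the theorem has the following consequences.

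**Corollary 1.** *In the setting of Theorem 4, let $r\ge2$.*

*(a) Suppose the trial has $n$ participants, $\mathrm{se}(\hat x)=O_P(n^{-1/2})$, and $T\xrightarrow{D}N(0,1)$. Then*
$$
n^{-1/2}\sum_{i:\,a_i\ne0}\|a_i-x^{opt}\|^2\xrightarrow{P}\infty .
$$

*(b) Suppose the trial follows Assumption 3, except that $K$ may grow and $n_2,\dots,n_K$ are arbitrary positive integers.*

- *(i) If $n=o(n_1^2)$, then $T\xrightarrow{D}N(0,1)$.*
- *(ii) If $\liminf n/n_1^2>0$, and either $n=O(n_1^2)$ or $K\le r$, then $\liminf\overline\Pr(T<-z)>\alpha/2$.*
- *(iii) If $\liminf n/n_1^2>0$, $r\ge3$, and either $n=O(n_1^2)$ or $K<r$, then $\liminf\overline\Pr(x^{opt}\in CS)<1-\alpha$ for all sufficiently small $\alpha$.*

By part (a), every rule that estimates the mean at its final recommendation at the root-$n$ rate needs dispersion of larger order than $\sqrt n$. By part (b), more frequent updating does not move the threshold. With equal stage sizes, normality fails when $K$ is of the order of $n_1$.

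## 5. An exact confidence set

Enlarging the critical value restores coverage, but $CS$ has a second weakness. It contains the whole fitted level set, so it does not shrink to a point. We address both problems when the optimum is interior, that is, $r=P$.

If an interior package $x$ is optimal, then $\beta_1$ is parallel to $\nabla C(x)$ and $\beta_1^Tx=\tau-\beta_0$. Hence
$$
\psi(X_k)^T\beta-\tau=\omega_k(x)(\beta_0-\tau),\qquad\omega_k(x)=1-\frac{\nabla C(x)^TX_k}{\nabla C(x)^Tx}. \tag{4}
$$
The cost function thus supplies the slope needed to extrapolate from $X_k$ to $x$. Let $\bar Y_k$ and $\bar Y_{0k}$ be the intervention and control means of stage $k$, and put
$$
D_k(x)=\frac{g(\bar Y_k)-\tau-\omega_k(x)\{g(\bar Y_{0k})-\tau\}}{\{g'(\bar Y_k)^2+\omega_k(x)^2g'(\bar Y_{0k})^2\}^{1/2}} .
$$

Let $\hat\sigma^2$ be the stage 1 residual mean square, on $n_1-P-1>0$ degrees of freedom. Let the columns of $E_x$ be an orthonormal basis of $\nabla C(x)^\perp$. Let $W_1(x)$ be the stage 1 Wald statistic for $E_x^T\beta_1=0$, using the usual least squares covariance estimate based on $\hat\sigma^2$. Among interior $x$ with $\nabla C(x)^Tx\ne0$, define
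$$
CS^\dagger=\Big\{x:\ W_1(x)+\frac{\{\sum_{k\ge2}n_kD_k(x)\}^2}{N\hat\sigma^2}\le P\,F_{P,\,n_1-P-1;\,1-\alpha}\Big\},
$$
where the last factor is an $F$ quantile.

The construction borrows three ideas: inversion of first-order conditions (Box and Hunter, 1954; Stablein, Carter and Wampler, 1983), the pivot of Fieller (1954), and prespecified stage weights (Lehmacher and Wassmer, 1999). Identity (4) allows them to be combined after adaptation.

**Theorem 5 (Coverage and size).** *Let Assumptions 1 and 2 hold with $r=P$, and put $v_n=N^{-1/2}n_1^{-(P-1)/2}$.*

*(a) With the identity link and normal errors, $\Pr(x^{opt}\in CS^\dagger)=1-\alpha$ exactly. This holds for any $K$, any prespecified stage sizes, and any rule that chooses $X_k$ from earlier data.*

*(b) With a general link, under Assumption 3, the coverage tends to $1-\alpha$ whatever the relative stage sizes. If $n_1=O(N)$, then within a fixed ball about $x^{opt}$, the set $CS^\dagger$ has diameter $O_P(n_1^{-1/2})$ and volume $O_P(v_n)$.*

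*(c) In the setting of Section 4, let Assumption 3 hold, with $n_1=O(N)$ and either $K=2$ or $n=O(n_1^2)$. Then every confidence set with volume $o_P(v_n)$ has average coverage tending to zero.*

The size statement is local because a nonconvex cost can have other stationary points, which $CS^\dagger$ need not exclude.

## 6. Illustrative example: exchangeable components

Take the identity link, $\mathcal X=[0,2]^P$, equal effects $\beta_{1p}^*=b>0$, and $\theta=\beta_0^*+Pb$. Use a cubic cost with an initial economy of scale:
$$
C(x)=\sum_p(4x_p^3-3x_p^2+12x_p)=13P+18\sum_p(x_p-1)+\sum_p(x_p-1)^2(4x_p+5).
$$
The second expression shows that $x^{opt}=(1,\dots,1)^T$ is the unique optimum. Here $r=P$, $\lambda=18/b$, and $M=ZZ^T/b$.

Let stage 1 be a balanced orthogonal design with levels 0 and 2. Then $\mathcal IZ=Z/\sigma^2$, so we may take $B=\sigma Z$. Also $B^Tt=0$, which gives $w=(\sigma^2/b)\eta$ and $\gamma=0$. The limit (3) becomes
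$$
S=\frac{\xi+\rho\|\eta\|^2}{(1+\rho^2\|\eta\|^2)^{1/2}},\qquad\|\eta\|^2\sim\chi^2_{P-1},\qquad\rho=\lim\frac{\sigma\sqrt{n_2}}{b\,n_1},
$$
with $S=\|\eta\|$ when $\rho=\infty$.

**Table 1.** Limiting coverage of the nominal 95% set $CS$. The row $\rho=1$ was evaluated by quadrature.

| | $P=2$ | $P=3$ | $P=4$ | $P=6$ | $P=10$ |
|---|---|---|---|---|---|
| $\rho=0$ | 0.95 | 0.95 | 0.95 | 0.95 | 0.95 |
| $\rho=1$ | 0.92 | 0.84 | 0.74 | 0.51 | 0.16 |
| $\rho=\infty$ | 0.95 | 0.85 | 0.72 | 0.43 | 0.08 |

For scale, $n_1=100$, $n_2=2500$ and $\sigma=2b$ give $\rho=1$. When $P=2$ and $\rho=\infty$, total coverage is correct, but in the limit every miss declares the optimal package inadequate. Packages with six and ten components appear in current and planned LAGO trials, which so far use two or three stages (Spiegelman et al., 2026).

## 7. Discussion

The cost function does not appear in the definition of the LAGO confidence set, but it determines whether that set is valid. With a curved cost, convergence of the recommended package is not enough, and correct coverage for the component effects gives no warning. A trial with a small pilot can enlarge the critical value, vary the later packages, or use $CS^\dagger$. In the normal linear model, $\Lambda$ indicates whether a remedy is needed.

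In the BetterBirth analysis of BSNL, the estimated optimum has one free component under the linear cost and two under the cubic cost, and $n_1=113$ is close to $\sqrt n\approx86$. However, the delivered doses varied in the later stages, which adds information. Our results therefore do not show that the published set undercovers.

Three questions remain open here. First, for $r\ge3$ and $\gamma\ne0$, we prove excess one-sided error at every level, but two-sided undercoverage only for small $\alpha$. For $r=2<P$, we prove only the one-sided statement. Second, when $K>r$ and $n\gg n_1^2$, Theorem 4 applies, but we have not determined which stage sizes make $\Lambda$ vanish. Third, center-specific packages may supply the dispersion required by Corollary 1, and need a separate analysis.

## Appendix A: Overview of the Appendix

Appendix B contains four lemmas. Appendix C proves Theorems 1–3, Appendix D proves Theorem 4 and Corollary 1, and Appendix E proves Theorem 5. The letter $c$ denotes positive constants, and $\phi$ a standard normal density.

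## Appendix B: Preliminary lemmas

The first assertion of Lemma 1 is standard (Fiacco, 1976). We need the directional form of the remainder because $V$ can be badly conditioned.

**Lemma 1.** *Assumption 2 holds with the same $F$ near $\beta^*$, and $f$ and $\lambda$ are continuously differentiable there. Let $\beta,\beta'\to\beta^*$ and $\Delta=\beta'-\beta$. Evaluate $Z$, $M$, $t$ and $\psi=\psi(f(\beta))$ at $\beta$, and put $a=\|Z^T\Delta\|$ and $b=|\psi^T\Delta|$. Then*
$$
\psi(f(\beta'))-\psi=M\Delta-t\psi^T\Delta+Z\,o(a+b)+t\,\{o(b)+O(a^2)\}. \tag{5}
$$

*Proof.* Fix the nonfree components. The equations $\nabla_FC(x)=\lambda\beta_{1F}$ and $\psi(x)^T\beta=\tau$ have a nonsingular Jacobian in $(x_F,\lambda)$ by Assumption 2. They therefore have a locally unique $C^1$ solution, which is feasible.

By compactness and uniqueness at $\beta^*$, all minimizers of (1) tend to $x^{opt}$ as $\beta\to\beta^*$. The active constraint gradients are linearly independent, so the multipliers also converge. The limiting multipliers are nonzero, so the same constraints remain active. Hence the minimizer is the solution just constructed.

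Write the left side of (5) as $Zy+td$. Subtracting the goal constraints at $\beta$ and $\beta'$ gives
$$
d\,(1+t^T\Delta)=-\psi^T\Delta-\Delta^TZy. \tag{6}
$$
Subtracting the first-order conditions and multiplying by $Z^T$ gives
$$
Z^T\{H+o(1)\}(Zy+td)=\{\lambda+o(1)\}Z^T\Delta .
$$
Now $Z^THt=0$, and $|d|\le2b+o(\|y\|)$ by (6). Thus $y=\lambda(Z^THZ)^{-1}Z^T\Delta+o(a+b)$. Substitution in (6) gives $d=-\psi^T\Delta+o(b)+O(a^2)$. ∎

Under Assumption 3, the data form finitely many cells, one for each stage and package. Let cell $j$ have regressor $\psi_j$, size $m_j$ and mean error $\bar\epsilon_j$. Let $\Psi$ have rows $\sqrt{m_j}\,h'(\psi_j^T\beta^*)\psi_j^T/\sigma$, and put $e_j=\sqrt{m_j}\,\bar\epsilon_j/\sigma$. By Assumption 1, $e\xrightarrow{D}N(0,I)$.

**Lemma 2.** *We have $\hat\beta-\beta^*=O_P(n_1^{-1/2})$. If $G$ is a possibly random invertible matrix with $(\Psi G)^T\Psi G\xrightarrow{P}I$, then*
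$$
G^{-1}(\hat\beta-\beta^*)=(\Psi G)^Te+o_P(1),\qquad G^{-1}\hat\Sigma G^{-T}\xrightarrow{P}I .
$$
*Hence the Wald statistic of a contrast $\ell$ equals $\nu^T(\Psi G)^Te/\|\nu\|+o_P(1)$, where $\nu=G^T\ell$. The same statements hold for each interim fit.*

*Proof.* Put $\Delta=\hat\beta-\beta^*$ and $d_j=h(\psi_j^T\hat\beta)-h(\psi_j^T\beta^*)$. Comparing sums of squares at $\hat\beta$ and $\beta^*$ gives $\sum m_jd_j^2\le2\sum m_jd_j\bar\epsilon_j$, so $\sum m_jd_j^2\le4\sigma^2\|e\|^2$. Since $h'$ is bounded above and away from zero on the relevant range, $\|\Psi\Delta\|=O_P(1)$. Stage 1 gives $\Psi^T\Psi\succeq cn_1I$, which proves the first claim. Also $G^{-1}\Delta=O_P(1)$.

By consistency and the mean value theorem, the estimating equations read
$$
\Psi^T\Omega_1(e-\Omega_2\Psi\Delta)=0,
$$
with diagonal matrices $\Omega_i\xrightarrow{P}I$. Multiplication by $G^T$ gives the expansion.

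In each cell the mean squared residual tends to $\sigma^2$ in probability. Therefore
$$
\hat\Sigma=(\Psi^T\Omega_3\Psi)^{-1}(\Psi^T\Omega_4\Psi)(\Psi^T\Omega_3\Psi)^{-1},
$$
again with diagonal $\Omega_i\xrightarrow{P}I$. This gives the claim about $\hat\Sigma$. ∎

For a standard normal vector $\zeta$, a vector $u$ and a positive semidefinite matrix $A$, with $(u,A)\ne0$, define
$$
S(u,A)=\frac{\zeta^T(u+A\zeta)}{\|u+A\zeta\|}.
$$
The denominator is almost surely positive. For $z>0$, the event $S(u,A)^2=z^2$ lies in the zero set of a nonzero polynomial, so it has probability zero.

**Lemma 3.** *If $A=0$, then $S(u,A)\sim N(0,1)$. In general, $S(u,A)^2$ is stochastically at most $\chi^2_{\operatorname{rank}A+1}$. If $A\ne0$ has eigenvalues $a_1\ge a_2\ge\cdots$, then*
$$
\Pr\{S(u,A)>z\}>\alpha/2\quad\text{for every }\alpha\in(0,1), \tag{7}
$$
$$
\liminf_{\alpha\to0}\frac{\Pr\{S(u,A)>z\}}{\alpha}\ge\prod_{j\ge2}\Big(1-\frac{a_j}{a_1}\Big)^{-1}\in[1,\infty]. \tag{8}
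$$

*Proof.* The first claim is immediate. For the second, $u+A\zeta$ lies in a fixed subspace of dimension at most $\operatorname{rank}A+1$. Thus $|S(u,A)|$ is at most the norm of the projection of $\zeta$ onto that subspace.

For (7), let $Q(\zeta)=u^T\zeta+\zeta^TA\zeta/2$, and let $\zeta_0$ maximize $Q$ on the ball of radius $z$. If $\nabla Q(\zeta_0)=0$, convexity would make $Q$ constant on the ball, contradicting $A\ne0$. So $\|\zeta_0\|=z$ and $\nabla Q(\zeta_0)=\kappa\zeta_0$ with $\kappa>0$.

Suppose $Q(\zeta)>Q(\zeta_0)$. Then $\nabla Q(\zeta)\ne0$. With $v=\nabla Q(\zeta)/\|\nabla Q(\zeta)\|$, convexity gives
$$
Q(\zeta)>Q(zv)\ge Q(\zeta)+\|\nabla Q(\zeta)\|(z-v^T\zeta).
$$
Hence $S(u,A)=v^T\zeta>z$. Finally,
$$
Q(\zeta)-Q(\zeta_0)=\kappa(\zeta_0^T\zeta-z^2)+\tfrac12(\zeta-\zeta_0)^TA(\zeta-\zeta_0).
$$
This is positive on the half-space $\zeta_0^T\zeta>z^2$, which has probability $\alpha/2$. Since $A\ne0$, it is also positive on a nonempty open subset of the opposite half-space. This proves (7).

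For (8), rotate and rescale so that $A$ is diagonal and $a_1=1$. Write $\zeta=(\zeta_1,y)$ and $v(y)=(u_j+a_jy_j)_{j\ge2}$. Substitute $\zeta_1=\pm(z+s/z)$, where $s>-z^2$. For either sign and fixed $(s,y)$, as $z\to\infty$,
$$
S(u,A)=z+\frac{s+y^Tv(y)-\|v(y)\|^2/2}{z}+o(1/z).
$$
The density element of $\zeta_1$ is $z^{-1}\phi(z)\exp\{-s-s^2/(2z^2)\}\,ds$, and $\alpha\sim2\phi(z)/z$. By Fatou's lemma, the left side of (8) is at least
$$
\int\phi(y)\exp\{y^Tv(y)-\|v(y)\|^2/2\}\,dy=\int\phi(y-v(y))\,dy=\prod_{j\ge2}(1-a_j)^{-1}.\qquad∎
$$

For $0\le\varrho<1$ and $y\ge0$, let $q(\varrho,y)=\Pr(|\varrho y+\sqrt{1-\varrho^2}\,\xi|>z)$. This is strictly increasing in $y$ when $\varrho>0$.

**Lemma 4.** *If $\zeta_1\sim N(0,1)$ and $\varrho:[0,\infty)\to[0,1)$ is continuous and strictly increasing, then $E\,q(\varrho(|\zeta_1|),|\zeta_1|)>\alpha$.*

*Proof.* Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $s$ and density $\phi_s$. Then
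$$
E\{q(s,|\zeta_1|);\,|\zeta_1|>y\}=\Pr(|Z_1|>z,\,|Z_2|>y).
$$
Plackett's (1954) identity states that $\partial_s\Pr(Z_1>z,Z_2>y)=\phi_s(z,y)$. So the derivative of the display in $s$ is $2\{\phi_s(z,y)-\phi_s(z,-y)\}$, which is positive for $s,y>0$.

Put $y_s=\inf\{y:\varrho(y)>s\}$. Write $q(\varrho(y),y)=\alpha+\int_0^{\varrho(y)}\partial_sq(s,y)\,ds$ and take expectations:
$$
E\,q(\varrho(|\zeta_1|),|\zeta_1|)-\alpha=2\int_0^{\sup\varrho}\{\phi_s(z,y_s)-\phi_s(z,-y_s)\}\,ds>0 .
$$
To justify the interchange, first truncate $\varrho$ at a constant below 1, and then let that constant increase to 1. ∎

## Appendix C: Proofs of Theorems 1–3

### C.1 Proof of Theorem 1

Lemmas 1 and 2 give $X_k-x^{opt}=O_P(n_1^{-1/2})$. Let $\Psi_0$ be the deterministic matrix obtained from $\Psi$ by replacing every $X_k$ by $x^{opt}$, and let $G=(\Psi_0^T\Psi_0)^{-1/2}$. Then $\|G\|=O(n_1^{-1/2})$ and $\|\Psi-\Psi_0\|=O_P(\sqrt{n/n_1})$. Hence
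$$
\Psi G=\Psi_0G+O_P(\sqrt n/n_1)=\Psi_0G+o_P(1).
$$
The columns of $\Psi_0G$ are orthonormal. By Lemma 2, $T$ is the inner product of $e$ with a deterministic unit vector, plus $o_P(1)$. ∎

### C.2 Proof of (2) and Theorem 2

We have $\operatorname{Var}\eta=I$ and $\operatorname{Cov}(\Delta_1,\eta)=B$, so $\Delta_1-B\eta$ is independent of $\eta$. Since $\psi^{*T}B=0$, equation (2) holds with
$$
\gamma=B^T(M-t\psi^{*T})(\Delta_1-B\eta).
$$
A vector in $\operatorname{span}\{\psi(0),\psi^*\}$ with first coordinate zero is a multiple of $\psi^*-\psi(0)$. Because $\beta_1^{*T}x^{opt}=\tau-\beta_0^*>0$, no nonzero multiple lies in $\mathcal T$. Thus $B^TZ$, and hence $A$, has rank $r-1$.

Choose the following as continuous functions of $X_2$ near $x^{opt}$:

- a matrix $B_n$ with columns orthogonal to $\psi(0)$ and $\psi(X_2)$, equal to $B$ at $X_2=x^{opt}$;
- vectors $d_0,d_2$ with $d_0^T\psi(0)=d_2^T\psi(X_2)=1$ and $d_0^T\psi(X_2)=d_2^T\psi(0)=0$.

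Set
$$
G=\Big[\frac{B_n}{\sqrt{n_1}},\ \ \frac{\sigma d_0}{h'(\beta_0^*)\sqrt{n_2}},\ \ \frac{\sigma d_2}{h'(\psi(X_2)^T\beta^*)\sqrt{n_2}}\Big].
$$
The two stage 2 rows of $\Psi G$ are exactly $[0,I_2]$. In the stage 1 rows, the last two columns are $O_P(\sqrt{n_1/n_2})=o_P(1)$, and the Gram matrix of the other columns tends to $B^T\mathcal IB=I$. So Lemma 2 applies. Applying it also to stage 1 gives, jointly,
$$
\sqrt{n_1}(\hat\beta^{(1)}-\beta^*)\xrightarrow{D}\Delta_1,\qquad(\Psi G)^Te\xrightarrow{D}(\eta,\xi_0,-\xi),
$$
where $\xi_0$ is a further independent standard normal variable.

Part (b) follows, because $\sqrt{n_1}\,G^T\ell\xrightarrow{P}(B^T\ell,0,0)$, and $B^T\ell\ne0$ for the stated contrasts.

For part (a), put $w_n=\sqrt{n_1}\,B_n^T\{\psi(X_2)-\psi^*\}$. By Lemma 1, $w_n\xrightarrow{D}w$, jointly with the limits above. Since $B_n^T\psi(X_2)=0$,
$$
n_1G^T\psi^*=\big(-w_n,\ \delta_n\,o_P(1),\ \delta_n\{1+o_P(1)\}\big). \tag{9}
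$$
If $(\delta,w)\ne0$ almost surely, Lemma 2 and the continuous mapping theorem give (3). This condition holds when $r\ge2$. When $r=1$ and the condition holds, $w=\gamma$ is independent of $(\xi,\eta)$, so the limit is standard normal.

The remaining case has $r=1$, $\delta=0$ and $B^Tt=0$. Here $t\in\operatorname{span}\{\psi(0),\psi^*\}$. With probability tending to one, $\psi(X_2)-\psi^*$ is a small multiple of $t$, so $\psi(0)$ and $\psi(X_2)$ span that same space. Then $w_n=0$ exactly, and (9) gives $T\xrightarrow{D}-\xi$. ∎

### C.3 Proof of Theorem 3

Given $\gamma$, the limit (3) is the variable of Lemma 3 with $\zeta=(\xi,\eta)$, vector $(\delta,\gamma)$ and matrix $\operatorname{diag}(0,A)$. Part (a) follows from (7). Part (b)(ii) follows from (8) and Fatou's lemma over $\gamma$, since $a_2>0$.

The first claim of (c) is the $\chi^2$ bound of Lemma 3. The second follows from Section 6 with $\rho=\infty$, where $S^2\sim\chi^2_{r-1}$.

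For (b)(i), $w$ and $\eta$ are jointly normal scalars with correlation $\kappa\in(0,1]$. Write $w=\sigma_w\zeta_1$ with $\zeta_1\sim N(0,1)$. Given $\zeta_1$, the variable $S$ is $N(\varrho|\zeta_1|,\,1-\varrho^2)$, where
$$
\varrho=\frac{\kappa\sigma_w|\zeta_1|}{(\delta^2+\sigma_w^2\zeta_1^2)^{1/2}} .
$$
Lemma 4 gives $\Pr(|S|>z)>\alpha$.

For (b)(iii), diagonalize $A$ with its largest eigenvalue first, and put $y=\eta^TA\eta/\|A\eta\|$. As in Drton and Xiao (2016, Proposition 3.7),
$$
(\eta^TA\eta)^2>a_1\eta_1^2\,\eta^TA\eta\ge\eta_1^2\|A\eta\|^2
$$
almost surely, so $y>|\eta_1|$. If $\delta=0$, then $S=y$. The event $|\eta_1|<z<y$ has positive probability, as one sees by taking $|\eta_2|$ large, and the claim follows.

If $\delta>0$, put $\varrho=\|A\eta\|/(\delta^2+\|A\eta\|^2)^{1/2}$. Then
$$
\Pr(|S|>z)=E\,q(\varrho,y)\ge E\,q(\varrho,|\eta_1|).
$$
Given the other coordinates of $\eta$, the quantity $\varrho$ is strictly increasing in $|\eta_1|$. Lemma 4 completes the proof. ∎

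## Appendix D: Proofs of Theorem 4 and Corollary 1

### D.1 Proof of Theorem 4

*Step 1: uniform consistency.* Temporarily draw $\beta$ from $N(\beta^*,\varepsilon_n^2I)$. Let $V_k$ be the information matrix and $\mu_k$ the posterior mean after stage $k$. The $\mu_k$ form a martingale, and $E\|\beta-\mu_1\|^2\le\operatorname{tr}V_1^{-1}=O(1/n_1)$. Doob's inequality gives $\sup_k\|\mu_k-\beta\|=O_P(n_1^{-1/2})$.

Adaptation does not change the form of the likelihood. Hence, uniformly in $k$,
$$
\hat\beta^{(k)}-\mu_k=\varepsilon_n^{-2}V_k^{-1}(\mu_k-\beta^*)=O_P\{(\varepsilon_nn_1)^{-1}\}=o_P(n_1^{-1/2}).
$$
The uniform density on the ball is at most a fixed multiple of this normal density. So, under $\overline\Pr$,
$$
\sup_k\|\hat\beta^{(k)}-\beta\|=O_P(n_1^{-1/2}). \tag{10}
$$

*Step 2: the conditional law of $\beta$.* Under $\overline\Pr$, the law of $\beta$ given the data is $N(\hat\beta,V^{-1})$ conditioned on the ball. The distance from $\beta$ to the boundary of the ball, multiplied by $\sqrt{n_1}$, tends to infinity in probability. By (10) and $V\succeq cn_1I$, the conditioning is asymptotically negligible. Thus the conditional law of $\zeta_n=V^{1/2}(\beta-\hat\beta)$ tends to $N(0,I)$ in total variation, in probability.

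*Step 3: expansion.* Since $\psi(f(\beta))^T\beta=\tau$,
$$
-T=\zeta_n^T\nu/\|\nu\|,\qquad\nu=V^{-1/2}\psi(f(\beta)).
$$
Put $u_n=V^{-1/2}\psi(\hat x)$, $A_n=V^{-1/2}\hat MV^{-1/2}$ and $\kappa_n=\|V^{-1/2}\hat Z\|$. By Assumption 2, $\operatorname{tr}A_n$ lies between two constant multiples of $\kappa_n^2$ with probability tending to one.

Apply (5) with base point $\hat\beta$ and $\Delta=V^{-1/2}\zeta_n$. There $a\le\kappa_n\|\zeta_n\|$ and $b\le\|u_n\|\|\zeta_n\|$. Multiplying by $V^{-1/2}$ gives
$$
\|\nu-u_n-A_n\zeta_n\|\le\kappa_n\,o_P(\kappa_n+\|u_n\|)+\|V^{-1/2}\|\,O_P(\|u_n\|+\kappa_n^2)=o_P(\|u_n\|+\operatorname{tr}A_n).
$$

*Step 4: subsequences.* The pairs $(u_n,A_n)/(\|u_n\|+\operatorname{tr}A_n)$ are functions of the data and lie in a compact set that excludes zero. Every subsequence has a further subsequence along which they converge in distribution, to $(\bar u,\bar A)$ say. By Steps 2 and 3, along that subsequence
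$$
-T\xrightarrow{D}S(\bar u,\bar A), \tag{11}
$$
with $\zeta$ independent of $(\bar u,\bar A)$.

We have $\operatorname{rank}\bar A\le r-1$, and $\operatorname{tr}\bar A$ is the limit in distribution of $\Lambda/(1+\Lambda)$. Lemma 3 now gives both inequalities of the theorem. If $\bar A=0$ almost surely, the limit (11) is standard normal. Otherwise, (7) shows that it exceeds $z$ with probability greater than $\alpha/2$. This proves the equivalences. ∎

### D.2 Proof of Corollary 1

Let $\mathcal L$ be the $r$-dimensional span of $\mathcal T$ and $(0,\beta_1^{*T})^T$. Its elements are orthogonal to $\psi(0)$. Within $\mathcal L$, the kernel of $M$ is spanned by $(0,\beta_1^{*T})^T$, whose inner product with $\psi^*$ is $\tau-\beta_0^*>0$. Consequently, with probability tending to one, every unit vector $v\in\mathcal L$ with $|v^T\psi^*|$ sufficiently small satisfies $v^T\hat Mv\ge c$. For such $v$ and $y=V^{1/2}v$,
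$$
\operatorname{tr}A_n\ge\frac{y^TA_ny}{y^Ty}\ge\frac{c}{v^TVv}. \tag{12}
$$

For (a), choose a unit $v\in\mathcal L$ orthogonal to $\psi(x^{opt})$. Then $v^TVv\le\sigma^{-2}\sum_{a_i\ne0}\|a_i-x^{opt}\|^2$. Since $\Lambda\xrightarrow{P}0$ and $\mathrm{se}(\hat x)=O_P(n^{-1/2})$, the claim follows from (12).

For (b)(i), we have $\mathrm{se}(\hat x)\ge cn^{-1/2}$ and $\operatorname{tr}A_n=O_P(1/n_1)$. So $\Lambda=O_P(\sqrt n/n_1)\xrightarrow{P}0$.

Now suppose $\liminf n/n_1^2>0$. By (10), $\hat x$ and all the $X_k$ are uniformly within $O_P(n_1^{-1/2})$ of $x^{opt}$. Let $\bar X=\sum_{k\ge2}n_kX_k/N$. Since $V\succeq N\sigma^{-2}\psi(\bar X)\psi(\bar X)^T$,
$$
\|u_n\|=\mathrm{se}(\hat x)\le\sigma N^{-1/2}+\|V^{-1/2}\|\,\|\hat x-\bar X\|=O_P(1/n_1).
$$

We next find a subspace of $\mathcal L$ on whose unit vectors $v^TVv=O_P(n_1)$ and $v^T\psi^*=o_P(1)$.

- If $n=O(n_1^2)$, take the vectors orthogonal to $\psi(x^{opt})$. Then $v^TVv=O_P(n_1+N/n_1)$, and the dimension is at least $r-1$.
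- If $K\le r$, take the vectors orthogonal to $\psi(X_2),\dots,\psi(X_K)$. Only stage 1 contributes to $v^TVv$, and the dimension is at least $r-K+1$.

In case (ii) this subspace is nonzero. By (12) and $\|u_n\|+\operatorname{tr}A_n=O_P(1/n_1)$, every limit $\bar A$ is nonzero almost surely, and (7) gives the claim.

In case (iii) its dimension is at least two. By (12) and the Courant–Fischer theorem, $\bar A$ has rank at least two almost surely. Fix one subsequence as in (11), and apply (8) and Fatou's lemma. ∎

## Appendix E: Proof of Theorem 5

*(a)* At $x=x^{opt}$, equation (4) gives
$$
D_k=\frac{\bar\epsilon_k-\omega_k\bar\epsilon_{0k}}{(1+\omega_k^2)^{1/2}} .
$$
The weight $\omega_k$ is determined before stage $k$, so $\sqrt{n_k}D_k/\sigma$ is $N(0,1)$ given the past. These variables are therefore i.i.d. and independent of stage 1. It follows that $\sum n_kD_k/(\sigma\sqrt N)$ is $N(0,1)$ and independent of stage 1.

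Stage 1 is a fixed normal linear model with $E_x^T\beta_1^*=0$. So $\hat\sigma^2W_1/\sigma^2\sim\chi^2_{P-1}$, independently of $\hat\sigma^2$. The statistic defining $CS^\dagger$, divided by $P$, thus has the $F_{P,\,n_1-P-1}$ distribution.

*(b)* At $x^{opt}$ we have $\omega_k\xrightarrow{P}0$. By (4) and the mean value theorem, $\sqrt{n_k}D_k/\sigma$ equals the standardized mean error of the stage $k$ intervention cell, plus $o_P(1)$. By Lemma 2, $W_1\xrightarrow{D}\chi^2_{P-1}$, and it depends only on stage 1. Also $\hat\sigma\xrightarrow{P}\sigma$. So the statistic tends to $\chi^2_P$, which gives the coverage.

For the size, choose $E_x$ continuously differentiable near $x^{opt}$, and let
$$
\Gamma_n(x)=\Big(E_x^T\hat\beta_1^{(1)},\ \ N^{-1}\sum_{k\ge2}n_kD_k(x)\Big).
$$
On a small closed ball about $x^{opt}$, $\Gamma_n$ converges in probability in the $C^1$ norm. Its limit $\Gamma$ is obtained by replacing $(\hat\beta_1^{(1)},X_k,\bar Y_k,\bar Y_{0k})$ by $(\beta_1^*,x^{opt},\theta,h(\beta_0^*))$.

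Differentiating $E_x^T\nabla C(x)=0$ shows that the first block of the Jacobian of $\Gamma$ at $x^{opt}$ is $-\lambda^{-1}E_x^T\nabla^2C$. The last row is a nonzero multiple of $\nabla C^T$. By the positive definiteness in Assumption 2, the Jacobian is invertible. After shrinking the ball, $\|\Gamma_n(x)-\Gamma_n(x')\|\ge c\|x-x'\|$ on it with probability tending to one.

On $CS^\dagger$, the first $P-1$ coordinates of $\Gamma_n$ are uniformly $O_P(n_1^{-1/2})$, and the last is uniformly $O_P(N^{-1/2})$. The inverse of $\Gamma_n$ is Lipschitz, so the diameter and volume bounds follow.

*(c)* Put $b_x=(-\nabla C(x)^Tx,\ \nabla C(x)^T)^T$. Every $\beta$ near $\beta^*$ has the form
$$
\beta=\theta\,\psi(0)+s\,b_x,\qquad x=f(\beta),\quad s=1/\lambda(\beta).
$$
The map $(s,x)\mapsto s\,b_x$ has a bounded Jacobian on the relevant compact set. Since $\nabla C(x)^Tx$ is bounded away from zero there, the controls give $b_x^TVb_x\ge cN$.

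Let $\mathcal C$ be a confidence set. Change variables in the $N(\hat\beta,V^{-1})$ density and integrate over $s$. With Step 2 of Appendix D.1, this gives
$$
\overline\Pr(x^{opt}\in\mathcal C\mid\text{data})\le c\,\operatorname{vol}(\mathcal C)\,(\det V/N)^{1/2}+o_P(1).
$$

The quadratic form of $V$ is $O_P(n_1)$ on a subspace of dimension $P-1$. If $K=2$, take the orthogonal complement of $\{\psi(0),\psi(X_2)\}$. If $n=O(n_1^2)$, take that of $\{\psi(0),\psi(x^{opt})\}$ and use (10). The other two eigenvalues of $V$ are $O(N)$.

Hence $\det V=O_P(N^2n_1^{P-1})$, and the conditional coverage is $O_P\{\operatorname{vol}(\mathcal C)/v_n\}+o_P(1)$. If $\operatorname{vol}(\mathcal C)=o_P(v_n)$, bounded convergence shows that the average coverage tends to zero. ∎
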